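# Matching the Optimal Robust Decision Tree: Easy for Ensembles, Hard for Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust decision trees are currently trained either greedily, with no guarantee of optimality, or by a global search whose worst-case cost is doubly exponential in the depth. We show that this tradeoff disappears if the learner may output an ensemble. For $q$ candidate splits and depth $k$, our Provably Robust Option Tree (PROT) makes one pass over the data at cost $O((2q)^k)$ per example, close to the cost of optimal trees without an adversary. Its certified error exceeds the adversarial error of the best depth-$k$ tree by only $O(\sqrt{2^k\log q/n})$, for every distribution and with no loss in perturbation radius. We also prove that no efficient learner can do this with a single tree. Even when a tree of depth $\log_2 d$ has adversarial error 1%, finding a tree of any size with adversarial error 49% requires time $\exp(\exp(\Omega(\log^{1/3}d)))$ under the randomized Exponential Time Hypothesis. PROT handles the same instances in time $d^{O(\log d)}$.

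## 1. Introduction

Small changes to an input can flip the prediction of a tree model (Kantchelian et al., 2016), and many methods now train trees against such changes (Chen et al., 2019; Andriushchenko & Hein, 2019; Calzavara et al., 2020; Vos & Verwer, 2021). The natural benchmark is the tree of a given depth with the smallest adversarial error. Without an adversary, dynamic programming finds the best tree, because the two sides of a split are independent problems (Nijssen & Fromont, 2010; Demirović et al., 2022). With an adversary, an example may reach both sides but is charged only once, so the two problems are coupled.

Vos & Verwer (2022) handle this coupling with integer programming and MaxSAT solvers, in a method called ROCT. Guo et al. (2022) take a middle course between local and global optimization with their greedy tree FPRDT. They also propose PRAdaBoost, which minimizes a tree-by-tree upper bound on the adversarial loss, and they ask for other tractable upper bounds for ensembles. Neither of their methods is guaranteed to approach the benchmark.

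*Table 1.* Guarantees relative to OPT, the least adversarial error of a depth-$k$ tree over $q$ splits. Sampling error is omitted.

| Method | Cost | Adversarial error |
|---|---|---|
| Our PROT | $O(n(2q)^k+n\log n)$ | OPT, certified |
| Global search, as in ROCT | $n\,q^{O(2^k)}$ by enumeration | OPT |
| Ahmadi et al. (2023) | enumerates all perturbations | 2 OPT |
| PRAdaBoost | polynomial per round | needs a weak learner |
| FPRDT and other greedy trees | polynomial | no guarantee |

This work makes three contributions.

- We give a convex, tractable upper bound on the adversarial loss of ensembles stored as option trees. It is exact on single trees and never exceeds the tree-by-tree bound.
- We minimize this bound in one pass. The resulting classifier matches the globally optimal robust tree in time $q^{O(k)}$ (Theorem 3.3). The same algorithm matches the PRAdaBoost objective of every ensemble of depth-$k$ trees (Corollary 3.4).
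- We prove that learners which output one tree, however large, cannot efficiently beat random guessing by a constant on this problem (Theorem 4.1 and Corollary 4.2).

Section 2 fixes notation, Section 3 develops PROT, Section 4 gives the lower bound, and Section 5 concludes. The results are theoretical, and the proofs are in the appendices.

## 2. Preliminaries

Examples $(x,y)\in\mathbb R^d\times\{-1,+1\}$ are drawn independently from an unknown distribution $\mathcal D$. An adversary may replace $x$ by any point of a nonempty set $\mathcal N(x)$, such as the $L_\infty$ ball of radius $\epsilon$. The adversarial loss and error of a classifier $h$ are

$$\ell(h;x,y)=\max_{z\in\mathcal N(x)}\mathbb I[h(z)\ne y],\qquad R(h)=\mathbb E_{\mathcal D}\,\ell(h;x,y).$$

A *certificate* for $h$ is a function $C(x,y)\in\{0,1\}$ with $C(x,y)\ge\ell(h;x,y)$ everywhere. Its mean is the *certified error*.

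Let $Q$ be a set of $q$ splits $s:\mathbb R^d\to\{0,1\}$. Let $\mathcal H_k$ be the set of trees of depth at most $k$ over $Q$, and let $|h|$ be the number of leaves of $h$. Put

$$\mathrm{OPT}=\min_{h\in\mathcal H_k}R(h),\qquad \Lambda=2^k\ln(8q).$$

A *cell* is an intersection of at most $k$ sets of the form $\{z:s(z)=b\}$. We access the adversary only by testing whether $\mathcal N(x)$ meets a cell, and we assume that this event is measurable in $x$. Costs count arithmetic operations and such tests. For axis-parallel splits and $L_p$ balls, $0\le p\le\infty$, a test is an elementary computation on at most $k$ coordinates.

For a distribution $\rho$ on trees, the *tree-wise bound* is $\ell(\rho;x,y)=\mathbb E_{h\sim\rho}\,\ell(h;x,y)$. Suppose that an ensemble has weights $\alpha_j\ge0$ with sum $A>0$, and let $\rho$ give mass $\alpha_j/A$ to $h_j$. The population version of the PRAdaBoost objective is

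$$\Phi=\mathbb E\prod_j\max_{z\in\mathcal N(x)}e^{-y\alpha_jh_j(z)}=\mathbb E\,e^{A(2\ell(\rho;x,y)-1)}.\tag{1}$$

## 3. Provably Robust Option Trees

An option tree keeps several alternative splits at each node (Buntine, 1992). A *node* $v$ is a sequence of at most $k$ pairs $(s,b)\in Q\times\{0,1\}$, and it determines a cell. Appending $(s,b)$ gives the child $v_{s,b}$.

The *options* at $v$ are the labels $\pm1$ and, if $v$ has depth less than $k$, the splits in $Q$. At depth $k$, all sums over splits below are empty. An *option tree* $\theta$ specifies a distribution $\theta_v$ on the options of each node.

Drawing options independently from the root downward produces a random tree $h\sim\mu_\theta$ in $\mathcal H_k$. For $\tau\in[0,1]$, we use the deterministic voting classifier

$$H_{\theta,\tau}(z)=+1\iff \Pr_{h\sim\mu_\theta}[h(z)=+1]>\tau.$$

The probability is computed in one traversal of the nodes.

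Fix an example $(x,y)$, and call a node *reachable* if its cell meets $\mathcal N(x)$. A reachable node has a reachable child under each split. On reachable nodes, define

$$U_v=\theta_v(-y)+\sum_{s}\theta_v(s)\max_{b:\ v_{s,b}\text{ reachable}}U_{v_{s,b}},\tag{2}$$

and let $U_\theta(x,y)$ be the value at the root.

Eqn. (2) describes an adversary who sees the random tree one split at a time and must choose a side before seeing more. The true adversary is weaker, since it commits to one point $z$ for all trees. The adversary in the tree-wise bound is stronger, since it sees the whole tree first.

The difference can be large. Suppose that the splits are deterministic and that all $2^k$ leaves are reachable, each wrong with probability $0.01$. Then $U_\theta=0.01$, while the tree-wise bound of $\mu_\theta$ is $1-0.99^{2^k}$.

Choose a maximizing child for every $v$ and $s$ in Eqn. (2). Let $P$ be the set of nodes obtained from the root by repeatedly taking any split and moving to its chosen child. Every $h\in\mathcal H_k$ has exactly one leaf in $P$. Define

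$$c(h)=\sum_{\text{leaves }v\text{ of }h}\mathbb I[v\in P\text{ and }v\text{ has label }-y]\ \in\{0,1\}.\tag{3}$$

**Lemma 3.1.** *For every $\theta$ and $(x,y)$:*

*(a) $\Pr_{h\sim\mu_\theta}[h(z)\ne y]\le U_\theta(x,y)$ for all $z\in\mathcal N(x)$.*

*(b) $c(h)\le\ell(h;x,y)$ for all $h\in\mathcal H_k$, and $\mathbb E_{h\sim\mu_\theta}c(h)=U_\theta(x,y)$.*

This lemma removes the coupling between subtrees. The loss $c$ is a sum over leaves, it never overcharges a competing tree, and its mean bounds the worst-case vote against our own ensemble.

By part (a), a certificate for $H_{\theta,\tau}$ is

$$C_{\theta,\tau}(x,+1)=\mathbb I[1-U_\theta(x,+1)\le\tau],\qquad C_{\theta,\tau}(x,-1)=\mathbb I[U_\theta(x,-1)>\tau].$$

For both labels,

$$\int_0^1C_{\theta,\tau}(x,y)\,d\tau=U_\theta(x,y).\tag{4}$$

Hence a suitable threshold turns the mean of $U_\theta$ into a certified error with no loss.

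Let the *mass* $\lambda_v(o)$ be the probability that $h\sim\mu_\theta$ contains $v$ and takes option $o$ there. Lemma A.1 shows that $U_\theta(x,y)$ is convex in the masses. Minimizing it on a training set is therefore a linear program of size $O(n(2q)^k)$. Single trees are feasible points, and $U_\theta=\ell$ on them. By Eqn. (4), some threshold of the solution leaves no more training examples uncertified than the optimal robust tree misclassifies under attack.

Algorithm 1 avoids the linear program. It maintains exponential weights over all of $\mathcal H_k$ through leaf weights $W_v(\pm1)$, using

$$Z_v=W_v(-1)+W_v(+1)+\frac1{2q}\sum_sZ_{v_{s,0}}Z_{v_{s,1}},$$

$$\theta_v(\pm1)=\frac{W_v(\pm1)}{Z_v},\qquad\theta_v(s)=\frac{Z_{v_{s,0}}Z_{v_{s,1}}}{2qZ_v}.\tag{5}$$

**Algorithm 1** Provably Robust Option Tree (PROT)

> **Input:** examples $(x_i,y_i)_{i=1}^n$, rate $\eta>0$, convex nondecreasing differentiable loss $\varphi$ on $[0,1]$
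>
> **Initialize:** $W_v(\pm1)=1/4$ for all nodes $v$
>
> **For** $i=1,\dots,n$:
> 1. Compute $\theta^i$ from Eqn. (5).
> 2. Compute $U_i=U_{\theta^i}(x_i,y_i)$ and the set $P$ from Eqn. (2).
> 3. Multiply $W_v(-y_i)$ by $\exp(-\eta\varphi'(U_i))$ for every $v\in P$.
>
> **Return:** the option tree $\bar\theta$ whose masses are the averages of those of $\theta^1,\dots,\theta^n$

There are at most $2(2q)^k$ nodes, and each round traverses them a constant number of times. The total cost is $O(n(2q)^k)$.

**Theorem 3.2.** *The following hold for every sequence of examples.*

*(a) If $\varphi(u)=u$, then for all $\eta>0$ and $h\in\mathcal H_k$,*

$$\sum_iU_i\le(1+\eta)\sum_i\ell(h;x_i,y_i)+(1+1/\eta)\,|h|\ln(8q).$$

*(b) If $0\le\varphi'\le G$ and $\eta=\sqrt{8\Lambda/n}/G$, then for every distribution $\rho$ on $\mathcal H_k$,*

$$\sum_i\varphi(U_i)\le\sum_i\varphi\big(\ell(\rho;x_i,y_i)\big)+G\sqrt{n\Lambda/2}.$$

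This regret bound yields our main guarantee.

**Theorem 3.3.** *Run PROT on $n$ examples with $\varphi(u)=u$ and $\eta=\sqrt{8\Lambda/n}$. Choose $\tau$ to minimize the certified error on $n$ further examples. The total cost is $O(n(2q)^k+n\log n)$. For every $\mathcal D$ and $\mathcal N$, with probability at least $1-\delta$,*

$$R(H_{\bar\theta,\tau})\le\mathbb E_{\mathcal D}\,C_{\bar\theta,\tau}\le\mathrm{OPT}+\sqrt{\frac{2^k\ln(8q)}{2n}}+6\sqrt{\frac{\ln(6/\delta)}{2n}}.$$

Both resources are close to what is needed without an adversary. Trees of depth $k\le d$ shatter $2^k$ points, so the sample size is optimal up to the factor $\ln(8q)$. They also compute all parities of $k$ out of $d$ bits, which have statistical query complexity $d^{\Omega(k)}$ for $k\le\sqrt d$ (Blum et al., 1994).

**Corollary 3.4.** *Fix $A>0$. Let $\varphi(u)=e^{A(2u-1)}$ for $u\le1/2$ and $\varphi(u)=1+A(2u-1)$ otherwise, and take $\eta$ from Theorem 3.2(b) with $G=2A$. The expected certified error of $H_{\bar\theta,1/2}$ is at most $\Phi+A\sqrt{2\Lambda/n}$, where $\Phi$ is the objective (1) of any ensemble over $\mathcal H_k$ with total weight $A$.*

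The learned model can also be reduced to a size that does not depend on $d$ or $q$.

**Proposition 3.5.** *For every $\theta$ and integer $T\ge1$, one can sample an option tree $\hat\theta$ with at most $2(2T)^k$ nodes of positive mass such that $\mathbb E\,U_{\hat\theta}(x,y)\le U_\theta(x,y)+k/\sqrt{8T}$ for all $(x,y)$.*

Appendix A proves Lemma 3.1 and Proposition 3.5. Appendix B proves the two theorems and the corollary.

For $L_\infty$ balls, arbitrary real thresholds require only $q\le dn$ splits. Take the candidates $x_{ij}+\epsilon$ from $n$ separate examples. In any tree, lower each test $z_j\le a$ to the nearest candidate $a'\le a$, using $a'=-\infty$ and deleting the split if there is none. No empty cell becomes nonempty. A ball can meet a leaf that it previously missed only if $x_j+\epsilon\in(a',a]$ for some test. By exchangeability, this raises the expected adversarial error by at most $2^k/(n+1)$.

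**Comparisons with previous work**

Feige et al. (2015) and Ahmadi et al. (2023) reduce agnostic robust learning to ordinary risk minimization by keeping a weight on every perturbation. Even with one split per feature, an $L_\infty$ ball can contain $2^d$ inequivalent points. Searching for the worst one instead is NP-hard for tree ensembles (Kantchelian et al., 2016). PROT never computes a perturbed point. Hanneke & Shaeiri (2026) show that robustness has no additional statistical cost for VC classes, whereas our concern is computational cost.

Ordinary dynamic programming applies if an example is charged once for each wrong leaf that it reaches, but this guarantees only $2^k\,\mathrm{OPT}$. To our knowledge, Theorem 3.3 is the first guarantee of OPT, or of any constant multiple of it, in time $q^{O(k)}$.

Several ingredients are known. We use the analysis of Hedge (Freund & Schapire, 1997) and recursive weighting of trees (Helmbold & Schapire, 1997). The masses are the sequence form of a game (von Stengel, 1996), and Proposition 3.5 adapts sparse sampling (Kearns et al., 2002). Lossless thresholding for binary adversarial classification appears in Bungert et al. (2023) and Gnecco-Heredia et al. (2023). Our contribution is the relaxation (2) with its loss (3), which makes these tools applicable to robust tree learning.

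## 4. Hardness of Learning a Single Robust Tree

Dynamic programming returns an optimal single tree when $\epsilon=0$. It also does so when some tree has zero adversarial loss, since each leaf can then be checked separately. We show that an adversary and a little noise together rule out single trees. In this section, splits are axis-parallel and $\mathcal N(x)$ is the $L_\infty$ ball of radius $\epsilon$.

**Theorem 4.1.** *Given a 3-CNF formula $\psi$ with $m\ge2$ clauses, one can construct in time $2^{O(\log^3m)}$ a sampler for a distribution on $\{-1,0,1\}^d\times\{-1,+1\}$, where $d\le2^{O(\log^3m)}$, with the following properties for every $\epsilon\in[1/2,1)$.*

*(a) If $\psi$ is satisfiable, some tree of depth at most $\log_2d$ has $R(h)\le1/m$.*

*(b) Otherwise, every tree with at most $2^m$ leaves, of any depth, has $R(h)\ge1/2-1/m$.*

Fix $\gamma\in(0,1/2)$ and $\epsilon=1/2$. A *weak tree learner* receives examples from a distribution on which some tree of depth at most $\log_2d$ has adversarial error at most $\gamma$. With probability at least $2/3$, it must write out a tree of any size with adversarial error at most $1/2-\gamma$.

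**Corollary 4.2.** *No weak tree learner runs in time $2^{\mathrm{polylog}(d)}$ unless NP has randomized quasi-polynomial-time algorithms. Under the randomized Exponential Time Hypothesis, there is $c>0$ such that none runs in time $\exp(\exp(c\ln^{1/3}d))$.*

On these instances, PROT reaches certified error $\mathrm{OPT}+o(1)$ in time $d^{O(\log d)}$.

The construction hides the class behind about $\log m$ layers of addresses. At each layer, a tree reads an address and chooses one of many copies of the next layer. A satisfying assignment selects copies that tend to be corrupted on the same few examples. Without such an assignment, the adversary can steer each individual choice to a corrupted copy. A tree can protect itself only by inspecting several copies at many layers, which makes it too large. Appendix C gives the details.

The theorem also limits the tree-wise objective (1). If $\psi$ is satisfiable, one tree of weight $A=\frac12\ln m$ gives $\Phi\le2/\sqrt m$. Otherwise, Jensen's inequality gives $\Phi\ge e^{-2A/m}=1-o(1)$ for every ensemble of that total weight whose trees have at most $2^m$ leaves. Thus Corollary 3.4 matches an objective that is itself hard to approximate.

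**Comparisons with previous work**

Hardness of learning ordinary trees by trees is known (Alekhnovich et al., 2008; Koch et al., 2023). For targets of depth $k$, such bounds cannot exceed the $d^{O(k)}$ cost of dynamic programming. Corollary 4.2 goes far beyond that cost, so it identifies a difficulty caused by robustness.

Label Cover is a standard starting point for hardness of agnostic learning; see Feldman et al. (2012). Parity masking is a familiar way to turn depth into size, and our counting of heavy positions resembles the rank argument of Ehrenfeucht & Haussler (1989).

## 5. Conclusion

A certified ensemble can match the optimal robust tree at nearly the cost of ordinary optimal tree learning. Under standard complexity assumptions, an efficiently learned single tree cannot even beat guessing by a constant.

Our algorithm remains exponential in the depth, and its practical value with shortened lists of candidate splits is untested. Our lower bound does not cover tree-wise certified ensembles with arbitrarily small margins. Whether these can be trained to match OPT remains open.

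## A. Properties of the Upper Bound

*Proof of Lemma 3.1.* (a) Fix $z\in\mathcal N(x)$. For a node $v$ whose cell contains $z$, let $e_v$ be the probability that the subtree drawn from $v$ mislabels $z$. Then

$$e_v=\theta_v(-y)+\sum_s\theta_v(s)\,e_{v_{s,s(z)}}.$$

Each child in this sum contains $z$, so it is reachable. Induction from depth $k$ gives $e_v\le U_v$.

(b) Every node of $P$ is reachable. If $c(h)=1$, then $\mathcal N(x)$ meets a leaf of $h$ labeled $-y$, so $\ell(h;x,y)=1$. Next, draw $h$ while walking from the root along the chosen children. The probability of ending at label $-y$ from a node $v$ satisfies the recursion (2). Therefore $\mathbb E\,c(h)=U_\theta(x,y)$. □

**Lemma A.1.** *Write $\lambda_v=\sum_o\lambda_v(o)$. The mass vectors of option trees are exactly the nonnegative solutions of $\lambda_{\mathrm{root}}=1$ and $\lambda_{v_{s,b}}=\lambda_v(s)$. On this polytope, $U_\theta(x,y)$ is a convex piecewise linear function.*

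*Proof.* A tree contains $v_{s,b}$ exactly when it takes option $s$ at $v$, which gives the equations. Conversely, any solution is realized by $\theta_v(o)=\lambda_v(o)/\lambda_v$, with $\theta_v$ arbitrary when $\lambda_v=0$.

Put $V_v=\lambda_vU_v$. The two children of a split have the same mass, so Eqn. (2) becomes

$$V_v=\lambda_v(-y)+\sum_s\max_{b:\ v_{s,b}\text{ reachable}}V_{v_{s,b}}.$$

Sums and maxima preserve convexity, and $V_{\mathrm{root}}=U_\theta(x,y)$. Introducing one variable for each maximum gives the linear program of Section 3. □

*Proof of Proposition 3.5.* We define recursively a random mass vector on the subtree at $v$, with total mass one at $v$. Draw $o\sim\theta_v$ and put mass one on it. If $o$ is a split, attach independent recursive samples at its two children. Average $T$ independent repetitions of this experiment. Starting from the root gives $\hat\theta$, which has at most $(2T)^j$ nodes of positive mass at depth $j$.

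For reachable $v$, let $\hat U_v$ be the average of the following values over the $T$ repetitions. A label $o$ contributes $\mathbb I[o=-y]$. A split contributes the maximum of $\hat U$ over its reachable children, computed from that repetition's own samples. Convexity and induction give $U_{\hat\theta}\le\hat U_{\mathrm{root}}$.

Each $\hat U_v$ averages $T$ independent variables in $[0,1]$, so its variance is at most $1/(4T)$. For two independent variables $X_0,X_1$ with this variance bound,

$$\mathbb E\max_bX_b\le\max_b\mathbb EX_b+\tfrac12\sqrt{\mathrm{Var}(X_0-X_1)}\le\max_b\mathbb EX_b+1/\sqrt{8T}.$$

Each of the $k$ levels therefore adds at most $1/\sqrt{8T}$ to the expectation. □

## B. Proofs of the Learning Guarantees

**Lemma B.1.** *Let $c_i$ be the loss (3) in round $i$, and let $g_i=\varphi'(U_i)$. For every $h\in\mathcal H_k$,*

$$-\sum_i\ln\mathbb E_{h'\sim\mu_{\theta^i}}e^{-\eta g_ic_i(h')}\le\eta\sum_ig_i\,\ell(h;x_i,y_i)+|h|\ln(8q).$$

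*Proof.* Give a tree the weight

$$W(h)=(2q)^{-(|h|-1)}\prod_{\text{leaves }v\text{ of }h}W_v(\text{label of }v).$$

By induction, $Z_v$ is the total weight of all subtrees rooted at $v$. The product of the probabilities (5) over the nodes of $h$ telescopes, so $\mu_\theta(h)=W(h)/Z_{\mathrm{root}}$.

Let a superscript $i$ denote values before round $i$. Initially, $Z^1_v\le\frac12+\frac12=1$ by induction, and $W^1(h)\ge(8q)^{-|h|}$. By Eqn. (3), round $i$ multiplies $W(h)$ by $e^{-\eta g_ic_i(h)}$. Consequently,

$$\prod_i\mathbb E_{\mu_{\theta^i}}e^{-\eta g_ic_i}=\frac{Z^{n+1}_{\mathrm{root}}}{Z^1_{\mathrm{root}}}\ge W^{n+1}(h)\ge(8q)^{-|h|}e^{-\eta\sum_ig_ic_i(h)}.$$

Take logarithms, and use $g_i\ge0$ and $c_i(h)\le\ell(h;x_i,y_i)$. □

*Proof of Theorem 3.2.* Under $\mu_{\theta^i}$, the loss $c_i$ is Bernoulli with mean $U_i$.

(a) Here $g_i=1$. The $i$-th term on the left of Lemma B.1 is

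$$-\ln\big(1-(1-e^{-\eta})U_i\big)\ge(1-e^{-\eta})U_i\ge\frac{\eta}{1+\eta}U_i.$$

Summing and multiplying by $(1+\eta)/\eta$ proves the claim.

(b) By Hoeffding's lemma, the $i$-th term is at least $\eta g_iU_i-\eta^2G^2/8$. Averaging Lemma B.1 over $h\sim\rho$ gives

$$\sum_ig_i\big(U_i-\ell(\rho;x_i,y_i)\big)\le\frac\Lambda\eta+\frac{\eta nG^2}8=G\sqrt{n\Lambda/2}.$$

Convexity gives $\varphi(U_i)-\varphi(u)\le g_i(U_i-u)$ for all $u\in[0,1]$, which completes the proof. □

*Proof of Theorem 3.3.* Let $h^*$ attain OPT, and put $\Delta=\sqrt{\ln(6/\delta)/(2n)}$. The option tree $\theta^i$ depends only on earlier examples. By the Azuma–Hoeffding inequality, each of the following fails with probability at most $\delta/6$:

$$\frac1n\sum_i\mathbb E_{\mathcal D}U_{\theta^i}\le\frac1n\sum_iU_i+\Delta,\qquad\frac1n\sum_i\ell(h^*;x_i,y_i)\le\mathrm{OPT}+\Delta.$$

Lemma A.1 gives $U_{\bar\theta}\le\frac1n\sum_iU_{\theta^i}$ pointwise. Together with Theorem 3.2(b), this yields

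$$\mathbb E_{\mathcal D}U_{\bar\theta}\le\mathrm{OPT}+\sqrt{\Lambda/(2n)}+2\Delta.$$

Now condition on $\bar\theta$. The certificate is a sum of two indicators, one for each label, and each compares a fixed real random variable with $\tau$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), each indicator's validation mean is within $\Delta$ of its expectation for all $\tau$, except with probability $2e^{-2n\Delta^2}=\delta/3$.

The selected threshold therefore has certified error within $4\Delta$ of the infimum over $\tau$. By Eqn. (4), that infimum is at most $\mathbb E_{\mathcal D}U_{\bar\theta}$. The failure probabilities sum to $\delta$. The threshold is found by sorting the $n$ breakpoints. □

*Proof of Corollary 3.4.* The function $\varphi$ is convex, with $0\le\varphi'\le2A$ and

$$\mathbb I[u\ge1/2]\le\varphi(u)\le e^{A(2u-1)}.$$

Hence $C_{\bar\theta,1/2}\le\varphi(U_{\bar\theta})\le\frac1n\sum_i\varphi(U_{\theta^i})$ pointwise. Take expectations in Theorem 3.2(b), use the independence of $\theta^i$ and $(x_i,y_i)$, and apply Eqn. (1). □

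## C. Proofs of the Lower Bounds

A *projection game* is a distribution on triples $(u,w,\pi)$, where $\pi:\Sigma\to\Sigma$ and $\Sigma$ is a finite alphabet. One player sees $u$ and answers $\sigma$. The other sees $w$ and answers $a$. They win if $\pi(a)=\sigma$.

The *value* is the best winning probability, which shared randomness does not increase. In the $j$-fold product, the players receive $j$ independent instances at once and must win all of them. We use two published results.

- **Label Cover** (Arora et al., 1998; Raz, 1998). A polynomial-time reduction maps a 3-CNF formula to a game that is uniform on a list of triples and has constant alphabet size. The value is 1 for satisfiable formulas and at most $1/128$ otherwise.
- **Parallel repetition** (Dinur & Steurer, 2014, Corollary 1.3). If a projection game has value at most $\rho$, its $j$-fold product has value at most $(4\rho)^{j/4}$.

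**Lemma C.1.** *Given $\psi$ and an integer $r\ge1$, one can construct in time $m^{O(r)}$ a projection game with $2\le|\Sigma|\le2^{O(r)}$ in which $w$ is uniform on $\{-1,1\}^L$ and $L=O(r\log m)$. If $\psi$ is satisfiable, its value is 1. Otherwise, its $j$-fold product has value at most $2^{-rj}$ for every $j$.*

*Proof.* Start with Label Cover, and repeat some triples once so that their number is a power of two. In the unsatisfiable case, the value is now at most $1/64$. Index the triples by sign strings.

Replace the second player's question by the index of a fresh, uniformly random triple with that same second question. This index is uniform. It reveals only the original question and independent randomness, so the value is unchanged.

Take the $r$-fold product of this game. In the unsatisfiable case, parallel repetition bounds its $j$-fold product by $(4/64)^{rj/4}=2^{-rj}$. □

**The distribution.** Set

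$$t=\lfloor\log_2(4m)\rfloor+1,\qquad M=4mt,\qquad p=2^{-\lceil\log_2(mM)\rceil}.$$

Apply Lemma C.1 with the least $r$ for which $\kappa:=2^{-r}\le p/(2Mm^2)$. Then $r=O(\log m)$ and $L=O(\log^2m)$.

A *position* is a sequence of at most $t$ entries $(w,a)\in\{-1,1\}^L\times\Sigma$. It is *terminal* if its length is $t$. Each nonterminal position owns $L$ features, called its *address*. Each terminal position owns a pair of features. Thus

$$2^{tL+2}\le d\le2^{O(\log^3m)}.$$

The two classes are equally likely. For either class, draw an independent uniform sign $\xi_\nu$ for every terminal position $\nu$.

- **Negative examples.** Draw all addresses independently and uniformly. A terminal position is *active* if the $w$-part of each entry equals the address of the prefix preceding that entry. Its pair is $(\xi_\nu,-\xi_\nu)$ if it is active, and $(\xi_\nu,\xi_\nu)$ otherwise.
- **Positive examples.** Set all address features to 0. Draw $u_1,\dots,u_M$ independently from the marginal of $u$. Independently draw $K_1,\dots,K_M\subseteq\Sigma$, including each symbol independently with probability $p$. An entry $(w,a)$ is *corrupted* if $\pi(a)\in K_i$ for some $i$ and some triple $(u_i,w,\pi)$ in the support of the game. A terminal position has the pair $(\xi_\nu,0)$ if it contains a corrupted entry, and $(\xi_\nu,\xi_\nu)$ otherwise.

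Sampling takes time $2^{O(\log^3m)}$.

*Proof of Theorem 4.1(a).* Let $a^*(w)$ and $\sigma^*(u)$ win on the whole support. Consider the following tree, which reads features by comparing them with zero. It starts at the empty position, reads the address $w$, and appends $(w,a^*(w))$. After $t$ such steps, it reads the terminal pair and outputs $-1$ exactly when the two signs differ. Its depth is $tL+2\le\log_2d$.

Since $\epsilon<1$, perturbations preserve the signs of nonzero features. On a negative example, the tree therefore reaches an active position and is correct.

On a positive example, an entry $(w,a^*(w))$ can be corrupted only if $\sigma^*(u_i)\in K_i$ for some $i$. This event does not depend on $w$ and has probability at most $Mp\le1/m$. Outside it, the tree is correct for every choice of addresses. □

For part (b), fix a tree $h$ with at most $2^m$ leaves. Define $g(b)=h(b/2)$ for $b\in\{-1,1\}^d$. After removing redundant tests, $g$ is a Boolean tree with at most $2^m$ leaves and no repeated feature on any path.

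Let $\beta$ be the probability that $g(x)=-1$ on a negative example $x$. Since $\|x-x/2\|_\infty\le\epsilon$, the adversarial error of $h$ on negative examples is at least $1-\beta$. We will show that its error on positive examples is at least $\beta-2^{-m}-1/m$.

Given signs $\xi$ and a sequence $\mathbf w=(w_1,\dots,w_M)$, simulate $g$ for at most $4m$ queries as follows. Suppose that $g$ queries a feature of position $\nu$. First give an address to every nonterminal prefix of $\nu$ that has none, including $\nu$ itself if it is nonterminal. Do this from shortest to longest, always taking the next unused $w_i$. Then answer as a negative example with these addresses and signs would.

Each query uses at most $t$ addresses, so $M$ suffice. Call $(\mathbf w,\xi)$ *good* if the simulation reaches a leaf labeled $-1$.

**Lemma C.2.** *For independent uniform $\mathbf w$ and $\xi$, the probability of being good is at least $\beta-2^{-m}$.*

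*Proof.* The simulation reveals independent uniform addresses only when they are needed. It therefore has the law of the first $4m$ steps of $g$ on a negative example.

A leaf of depth $j$ fixes $j$ distinct features. Discard one feature from each terminal pair that is fixed in full. At least $j/2$ features remain, and they are independent uniform signs under the negative distribution. The leaf thus has probability at most $2^{-j/2}$. Leaves deeper than $4m$ have total probability at most $2^m2^{-2m}$. □

**Lemma C.3.** *There are functions $a_1,\dots,a_M$ of $(\mathbf w,\xi)$, with values in $\Sigma$, that have the following property. Let $x$ be a positive example with signs $\xi$. If $(\mathbf w,\xi)$ is good and all entries $(w_i,a_i(\mathbf w,\xi))$ are corrupted in $x$, then $\ell(h;x,+1)=1$.*

*Proof.* Let $\mathcal A$ be the set of active terminal positions queried in the simulation. Call a position of length $j$ *heavy* if it is a prefix of at least $2^{t-j}$ members of $\mathcal A$. Every member of $\mathcal A$ is heavy. The empty position is not, since $|\mathcal A|\le4m<2^t$. A position that is not heavy has at most one heavy child.

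Suppose that $w_i$ was assigned to a position that is not heavy but has a heavy child. That child is a prefix of an active position, so its last entry has the form $(w_i,a)$. Set $a_i=a$. In all other cases, let $a_i$ be a fixed symbol.

For any member of $\mathcal A$, consider its shortest heavy prefix. The parent of that prefix received an address, so the prefix ends in one of the entries $(w_i,a_i)$. Under the hypothesis, every member of $\mathcal A$ therefore contains a corrupted entry, and its second feature in $x$ is 0.

The simulated answers can differ from $x$ only at address features and at second features of members of $\mathcal A$. All these features are 0 in $x$. We can thus extend the answers to $b\in\{-1,1\}^d$ that agrees with $x$ on every nonzero feature. Then $h(b/2)=-1$ and $\|b/2-x\|_\infty=1/2\le\epsilon$. □

*Proof of Theorem 4.1(b).* Consider the randomness $(\xi,\mathbf u,\mathbf K)$ of a positive example. For each $i$, independently draw $(w_i,\pi_i)$ from the game conditioned on $u_i$. Let $I$ indicate that $(\mathbf w,\xi)$ is good, and abbreviate $a_i=a_i(\mathbf w,\xi)$. Define

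$$X=\mathbb E\Big[I\prod_{i=1}^M\frac{\mathbb I[\pi_i(a_i)\in K_i]}p\ \Big|\ \xi,\mathbf u,\mathbf K\Big],\qquad Y=\mathbb E[I\mid\xi,\mathbf u].$$

If $X>0$, Lemma C.3 shows that $h$ has adversarial loss 1 on the example. Averaging over $\mathbf K$ gives $\mathbb E[X\mid\xi,\mathbf u]=Y$. Marginally, $\mathbf w$ is uniform and independent of $\xi$, so Lemma C.2 gives $\mathbb EY\ge\beta-2^{-m}$.

Take a second copy $(\mathbf w',\boldsymbol\pi')$, conditionally independent of the first given $\mathbf u$, and define $I'$ and $a_i'$ using the same $\xi$. Let

$$J=\{i:\pi_i(a_i)=\pi'_i(a'_i)\}.$$

The set $K_i$ contains both projected symbols with probability $p$ if $i\in J$, and with probability $p^2$ otherwise. Hence

$$\mathbb E(X-Y)^2=\mathbb EX^2-\mathbb EY^2=\mathbb E\big[II'(p^{-|J|}-1)\big]\le\sum_{\emptyset\ne S\subseteq\{1,\dots,M\}}p^{-|S|}\Pr[S\subseteq J].\tag{6}$$

To bound $\Pr[S\subseteq J]$, consider this strategy for the $|S|$-fold game. The players share $\xi$ and all variables $u_i,w_i,\pi_i,w'_i,\pi'_i$ with $i\notin S$. The player who receives $(w_i)_{i\in S}$ knows all of $\mathbf w$ and answers $(a_i)_{i\in S}$. The player who receives $(u_i)_{i\in S}$ samples $(w_i',\pi_i')$ given $u_i$ and answers $(\pi_i'(a_i'))_{i\in S}$.

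They win exactly when $S\subseteq J$. Since $\psi$ is unsatisfiable, Lemma C.1 gives $\Pr[S\subseteq J]\le\kappa^{|S|}$. Eqn. (6) now yields

$$\mathbb E(X-Y)^2\le(1+\kappa/p)^M-1\le e^{1/(2m^2)}-1\le1/m^2.$$

Because $X\ge0$ and $0\le Y\le1$, we have $Y\le\mathbb I[X>0]+|X-Y|$. Therefore $\Pr[X>0]\ge\beta-2^{-m}-1/m$. Combining the two classes,

$$R(h)\ge\tfrac12(1-\beta)+\tfrac12\big(\beta-2^{-m}-1/m\big)\ge\tfrac12-\tfrac1m.\qquad\square$$

*Proof of Corollary 4.2.* Given $\psi$ with $m$ sufficiently large, run the learner on the distribution of Theorem 4.1. Reject if it does not output a tree within its time bound. Since $\ln d=O(\ln^3m)$, either time bound is $2^{O(\sqrt m)}$ when $c$ is small enough. Any output therefore has at most $2^m$ leaves.

The adversarial loss of a tree can be computed by inspecting its leaves. Use fresh examples to estimate its adversarial error within $\gamma/4$ with probability at least $0.99$. Accept if the estimate is at most $1/2-\gamma/2$. By Theorem 4.1, satisfiable formulas are accepted with probability at least $0.65$, and unsatisfiable formulas with probability at most $0.01$.

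Under the first time bound, this decides 3-SAT in randomized quasi-polynomial time. Under the second, it takes time $2^{O(\sqrt m)}$. This contradicts the randomized Exponential Time Hypothesis, which by the sparsification lemma (Impagliazzo et al., 2001) excludes time $2^{o(m)}$ for formulas with $m$ clauses. □
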